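# A short proof of the asymptotic normality of maximum likelihood and cross validation for transformed Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Betancourt, Furrer and Klein proved that Gaussian maximum likelihood and cross validation remain consistent and jointly asymptotically normal, under increasing-domain asymptotics, when the data are a non-linear transformation of a Gaussian process. Their argument combines decay estimates for inverse covariance matrices with a central limit theorem for mixing random fields. We give a self-contained proof that needs neither. Gaussian integration by parts yields a central limit theorem for all quadratic forms of the observations with bounded operator norm. One lemma then handles both estimators. The transformation need not be monotone, and the covariance functions may decay polynomially.

## 1. Introduction

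Kriging predicts a random field from finitely many observations, by means of a covariance function that usually has to be estimated [14]. Two standard estimators of its parameters are maximum likelihood and leave-one-out cross validation. For Gaussian data on an increasing domain, both are consistent and asymptotically normal [11, 1, 2]. The proofs use operator norm bounds on covariance matrices, and a diagonalization that turns quadratic forms into sums of independent variables.

Bachoc, Betancourt, Furrer and Klein [3] extended these results to $Y=T(Z)$, where $Z$ is Gaussian and $T$ is unknown. Diagonalization no longer gives independence, and they replace it by spatial localization. They bound the entries of inverse covariance matrices by an induction on a Neumann series, and propagate the bounds through matrix products. They then estimate four-point covariances, approximate each quadratic form by a banded one, control its mixing coefficients, and apply the central limit theorem of [10]. For the final statistical steps they refer to [1]. We know of no other proof of their results.

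In this paper, we show that localization is unnecessary: the operator norm bounds of the Gaussian case suffice. As a function of the latent Gaussian vector, a normalized quadratic form has a gradient of order one. When $T$ is smooth it also has a small Hessian, which forces asymptotic normality. The Poincaré inequality reduces the general case to the smooth one. Both steps come from one covariance identity, which we prove.

The principle that a small Hessian implies normality is Chatterjee's second order Poincaré inequality [6]. We derive the elementary version that we need from a differential equation for the characteristic function, a device due to Tikhomirov [15]. The principle was applied to linear functionals of transformed Gaussian processes in [13], and [12] treats such functionals by smoothing the transformation. Related methods give rates for cross validation with Gaussian data in [4]. Our statistical argument streamlines that of [1]. What we add is the treatment of quadratic forms in $T(Z)$ by these means. Some control on the dependence of $Z$ remains necessary, since normality can fail under long memory [8].

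Section 2 gives the setting and a moment bound. Section 3 states the central limit theorem, and Section 4 the results on the estimators. The appendix contains the proofs. Statements of [3] are quoted from its arXiv version of November 2019, and none of them is used.

## 2. General properties of transformed Gaussian processes

The constants $C_{\sup}<\infty$ and $C_{\inf}>0$ may vary from line to line, but depend neither on $n$ nor on the covariance parameters. We fix $\tau>0$. We write $|x|$ and $\|x\|$ for the maximum and Euclidean norms of a vector.

For an $n\times n$ matrix $M$, we let $\|M\|$ be its operator norm, $\operatorname{diag}(M)$ its diagonal part, and $|M|_n^2=n^{-1}\sum_{i,j}M_{ij}^2$. Then $|M|_n\le\|M\|$ and $|AMB|_n\le\|A\|\,|M|_n\|B\|$, and $\operatorname{diag}$ increases neither norm. For a random scalar, vector or matrix $X$, we put $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$. Functions on $\mathbb R$ act on vectors coordinatewise.

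Let $Z$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance function $k_Z$, and let $Y=T(Z)$. Given locations $(s_i)_{i\ge1}$, let $z=(Z(s_1),\dots,Z(s_n))^\top$, with covariance matrix $K$. We observe $y=T(z)$. The next three conditions hold throughout.

**Condition 1.** We have $\inf_{i\ne j}|s_i-s_j|>0$.

**Condition 2.** We have $|k_Z(s)|\le C_{\sup}(1+|s|)^{-d-\tau}$.

**Condition 3.** The function $T$ is *admissible*: it is $C^1$, it satisfies $|T(t)|+|T'(t)|\le ce^{c|t|}$ for some $c$, and $\mathbb E\,T(Z(0))=0$.

In [3], it is also assumed that $k_Z$ decays exponentially, that $\|K^{-1}\|$ is bounded, and that $T$ is non-decreasing and non-constant.

By Condition 1, a ball of radius $r$ contains at most $C_{\sup}(1+r)^d$ locations. Summing over dyadic shells gives, for $r\ge0$,
$$
\sup_i\sum_{j:\,|s_i-s_j|\ge r}(1+|s_i-s_j|)^{-d-\tau}\le C_{\sup}(1+r)^{-\tau}.\tag{1}
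$$
The operator norm of a matrix is at most its largest absolute row or column sum. Hence
$$
|M_{ij}|\le(1+|s_i-s_j|)^{-d-\tau}\ \text{ for all } i,j\quad\Longrightarrow\quad\|M\|\le C_{\sup}.\tag{2}
$$
In particular $\|K\|$ is bounded. Replacing $Z$ by $Z/\kappa$ and $T$ by $T(\kappa\,\cdot)$ leaves $Y$ unchanged, so we assume from now on that $\|K\|\le1$.

For an admissible function $F$, let $[F]=\|F'(Z(0))\|_4$.

**Lemma 1.** *Let $F,F_1,F_2$ be admissible, let $a\in\mathbb R^n$, and let $A$ be a symmetric $n\times n$ matrix. Then*
$$
\|a^\top F(z)\|_4\le\sqrt5\,\|a\|\,[F],\tag{3}
$$
$$
\operatorname{Var}\big(F_1(z)^\top AF_2(z)\big)\le20\,n\,\|A\|^2[F_1]^2[F_2]^2.\tag{4}
$$

## 3. Two technical results

### 3.1. Central limit theorem for quadratic forms

Let $d_w$ be any metric for weak convergence. For random vectors $\xi_n$ and covariance matrices $V_n$ of a fixed dimension, we write $\xi_n\approx\mathcal N[0,V_n]$ when
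$$
\limsup_{n\to\infty}\|V_n\|<\infty\qquad\text{and}\qquad d_w\big(\mathcal L(\xi_n),\mathcal N[0,V_n]\big)\to0 .
$$
For bounded $V_n$, it suffices that $\mathbb Ee^{\mathrm i\lambda^\top\xi_n}-e^{-\lambda^\top V_n\lambda/2}\to0$ for every $\lambda$. This follows from Lévy's theorem, applied along subsequences on which $V_n$ converges.

**Theorem 1.** *Let $A=A_n$ be $n\times n$ matrices with $\sup_n\|A_n\|<\infty$, and let*
$$
W_n=n^{-1/2}\big(y^\top Ay-\mathbb E[y^\top Ay]\big).
$$
*Then $\operatorname{Var}(W_n)$ is bounded, and $\mathbb Ee^{\mathrm itW_n}-e^{-t^2\operatorname{Var}(W_n)/2}\to0$ for every $t\in\mathbb R$. In particular, $W_n\approx\mathcal N[0,\operatorname{Var}(W_n)]$.*

By (2), this contains Theorem 2 of [3], which requires the entries of $A$ to decay with the distance between locations.

### 3.2. Entries of inverse covariance matrices

The next result is not used in the rest of the paper. We include it because it implies Theorem 1 of [3], so that all seven theorems of that paper are recovered. Such decay estimates are classical [9], and the proof is the conjugation argument of Combes and Thomas [7].

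**Theorem 2.** *Assume in addition that $|k_Z(s)|\le C_{\sup}e^{-C_{\inf}|s|}$, that $\|K^{-1}\|\le C_{\sup}$, and that $T$ is non-decreasing and non-constant. Then $R=\operatorname{Cov}(y)$ satisfies $|(R^{-1})_{ij}|\le C_{\sup}e^{-C_{\inf}|s_i-s_j|}$.*

## 4. General covariance

### 4.1. Framework

Let $\Theta\subset\mathbb R^p$ be compact, let $\{k_\theta;\theta\in\Theta\}$ be stationary covariance functions, and put $R_\theta=(k_\theta(s_i-s_j))_{i,j\le n}$. The next two conditions hold throughout this section.

**Condition 4.** For each $s$, the map $\theta\mapsto k_\theta(s)$ is $C^3$. This map and its derivatives up to order three are bounded on $\Theta$ by $C_{\sup}(1+|s|)^{-d-\tau}$. The covariance function of $Y$ is $k_{\theta_0}$, for an interior point $\theta_0$ of $\Theta$.

**Condition 5.** We have $k_\theta(s)=\int\hat k_\theta(\omega)e^{\mathrm i\omega^\top s}d\omega$, where the Fourier transform $\hat k_\theta(\omega)$ is continuous and strictly positive on $\Theta\times\mathbb R^d$.

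These follow from Conditions 4–6 of [3]. The inversion formula is tacit there: it is a hypothesis of Theorem 5 of [5], which [3] applies to $R_\theta$. Remark 2 shows that it can be dropped for convex $\Theta$, but not in general.

Consider $n\times n$ matrices $G_u$, where $u$ ranges over a compact set with interior point $u_0$. Write $\partial_\alpha$ for the derivative in the direction $\alpha$. We call $G_u$ *globally identifiable* if
$$
\liminf_{n\to\infty}\ \inf_{\|u-u_0\|\ge\varepsilon}|G_u-G_{u_0}|_n>0\quad\text{for all }\varepsilon>0,
$$
and *locally identifiable* if
$$
\liminf_{n\to\infty}|\partial_\alpha G_{u_0}|_n>0\quad\text{for all }\alpha\ne0 .
$$
For $R_\theta$, these are Conditions 7 and 8 of [3]. For the matrices $C_\psi$ below, they are Conditions 9 and 10.

### 4.2. Maximum likelihood

Let $\hat\theta_{\rm ML}$ be any measurable minimizer over $\Theta$ of
$$
L_\theta=\tfrac1n\big(\log\det R_\theta+y^\top R_\theta^{-1}y\big).
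$$
Let $\Sigma_{\theta_0}=\operatorname{Cov}(\sqrt n\,\nabla L_{\theta_0})$ and $(M_{\theta_0})_{ij}=\frac1n\operatorname{tr}(R_{\theta_0}^{-1}\,\partial_iR_{\theta_0}\,R_{\theta_0}^{-1}\,\partial_jR_{\theta_0})$.

**Theorem 3** (Theorems 3 and 4 of [3]). *If $R_\theta$ is globally identifiable, then $\hat\theta_{\rm ML}\to\theta_0$ in probability. If it is also locally identifiable, then*
$$
\sqrt n(\hat\theta_{\rm ML}-\theta_0)\approx\mathcal N[0,M_{\theta_0}^{-1}\Sigma_{\theta_0}M_{\theta_0}^{-1}].
$$

### 4.3. Cross validation

Here and in Section 4.4, $\Theta=[\sigma^2_{\inf},\sigma^2_{\sup}]\times\mathcal S$ with $\sigma_{\inf}^2>0$. We write $\theta=(\sigma^2,\psi)$ and $k_\theta=\sigma^2c_\psi$, where $c_\psi$ is a correlation function. Thus $R_\theta=\sigma^2C_\psi$, and $C_\psi$ has unit diagonal. Let $\hat\psi_{\rm CV}$ be any measurable minimizer over $\mathcal S$ of
$$
CV_\psi=\tfrac1n\|P_\psi y\|^2,\qquad P_\psi=\operatorname{diag}(C_\psi^{-1})^{-1}C_\psi^{-1}.
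$$
Let $\Gamma_{\psi_0}=\operatorname{Cov}(\sqrt n\,\nabla CV_{\psi_0})$ and $(N_{\psi_0})_{ij}=\frac{2\sigma_0^2}{n}\operatorname{tr}(\partial_iP_{\psi_0}\,C_{\psi_0}\,\partial_jP_{\psi_0}^\top)$.

**Theorem 4** (Theorems 5 and 6 of [3]). *If $C_\psi$ is globally identifiable, then $\hat\psi_{\rm CV}\to\psi_0$ in probability. If it is also locally identifiable, then*
$$
\sqrt n(\hat\psi_{\rm CV}-\psi_0)\approx\mathcal N[0,N_{\psi_0}^{-1}\Gamma_{\psi_0}N_{\psi_0}^{-1}].
$$

**Remark 1.** To compare $N_{\psi_0}$ with the formula in [3], omit the index $\psi_0$ and put $\Lambda=\operatorname{diag}(C^{-1})$, $F_i=C^{-1}(\partial_iC)C^{-1}$ and $E_i=\operatorname{diag}(F_i)$. Then $\partial_iP=\Lambda^{-2}E_iC^{-1}-\Lambda^{-1}F_i$, so that
$$
N_{ij}=\tfrac{2\sigma_0^2}{n}(t_2-t_1),\qquad t_1=\operatorname{tr}(\Lambda^{-3}E_iE_j),\quad t_2=\operatorname{tr}(\Lambda^{-2}F_iCF_j).
$$
The expression in Theorem 6 of [3] is $(-8t_1+2t_2+6t_1)/n$. It agrees with ours except for the factor $\sigma_0^2$, which is missing there. This factor is needed, because rescaling $Y$ changes $\Gamma_{\psi_0}$ but neither $\hat\psi_{\rm CV}$ nor $C_\psi$.

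### 4.4. Joint asymptotic normality

Let $D_{\theta_0}$ be block diagonal with blocks $M_{\theta_0}$ and $N_{\psi_0}$. Let $\Psi_{\theta_0}$ be the covariance matrix of $\sqrt n(\nabla L_{\theta_0},\nabla CV_{\psi_0})$.

**Theorem 5** (Theorem 7 of [3]). *If $C_\psi$ is globally and locally identifiable, then*
$$
\sqrt n\begin{pmatrix}\hat\theta_{\rm ML}-\theta_0\\ \hat\psi_{\rm CV}-\psi_0\end{pmatrix}\approx\mathcal N[0,D_{\theta_0}^{-1}\Psi_{\theta_0}D_{\theta_0}^{-1}].
$$

## 5. Conclusion

Transformed Gaussian processes can be handled with the same matrix bounds as Gaussian ones, and under the same polynomial decay of covariances. The proof of Theorem 1 uses only that the coordinates of $z$ have a fixed common law and that $\|K\|$ and $\|A\|$ are bounded. The geometry of the locations serves only to verify bounds on deterministic matrices.

## Appendix A. Proofs

### A.1. Technical results

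Call a function $f$ *moderate* if it is $C^1$ and $|f(x)|+\|\nabla f(x)\|\le ce^{c\|x\|}$ for some $c$ depending on $f$. This property only serves to justify the integrations below. The next lemma is a variant of Theorem 2.2 of [6].

**Lemma 2.** *Let $z\sim\mathcal N[0,K]$ with $\|K\|\le1$. Let $f$ be real and moderate, and let $v=\operatorname{Var}f(z)$. Then the Poincaré inequality holds:*
$$
v\le\mathbb E\|\nabla f(z)\|^2.\tag{5}
$$
*If the partial derivatives of $f$ are also moderate, then*
$$
\big|\mathbb Ee^{\mathrm it(f(z)-\mathbb Ef(z))}-e^{-t^2v/2}\big|\le t^2\eta,\qquad\eta=\|\nabla f(z)\|_4\,\|\nabla^2f(z)\|_4 .\tag{6}
$$

*Proof.* We may assume that $\mathbb Ef(z)=0$. With $z'$ an independent copy of $z$, put
$$
z^\beta=z\cos\beta+z'\sin\beta,\qquad\dot z^\beta=-z\sin\beta+z'\cos\beta .
$$
These are again two independent copies of $z$, and $z=z^\beta\cos\beta-\dot z^\beta\sin\beta$. For a moderate complex function $g$, we have $\mathbb E[g(z)f(z')]=0$, and so
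$$
\begin{aligned}
\mathbb E[g(z)f(z)]&=-\int_0^{\pi/2}\mathbb E\big[g(z)\,\nabla f(z^\beta)^\top\dot z^\beta\big]\,d\beta\\
&=\int_0^{\pi/2}\mathbb E\big[\nabla g(z)^\top K\,\nabla f(z^\beta)\big]\sin\beta\,d\beta .
\end{aligned}\tag{7}
$$
The second equality is Gaussian integration by parts in $\dot z^\beta$, with $z^\beta$ fixed.

Let $U_\beta=\nabla f(z)^\top K\nabla f(z^\beta)$. The choice $g=f$ gives $v=\int_0^{\pi/2}\mathbb EU_\beta\sin\beta\,d\beta$, and (5) follows by Cauchy–Schwarz.

Now let $\Phi(t)=\mathbb Ee^{\mathrm itf(z)}$. The choice $g=e^{\mathrm itf}$ gives
$$
\Phi'(t)+tv\Phi(t)=-t\int_0^{\pi/2}\mathbb E\big[e^{\mathrm itf(z)}(U_\beta-\mathbb EU_\beta)\big]\sin\beta\,d\beta .
$$
The gradient of $U_\beta$ with respect to $(z,z')$ has norm at most
$$
\|\nabla^2f(z)\|\,\|\nabla f(z^\beta)\|+\|\nabla^2f(z^\beta)\|\,\|\nabla f(z)\| .
$$
Hence (5), applied to the vector $(z,z')$, gives $\operatorname{Var}U_\beta\le4\eta^2$. Therefore $|\Phi'(t)+tv\Phi(t)|\le2\eta|t|$. Integrating the derivative of $e^{t^2v/2}\Phi(t)$ from $0$ to $t$ gives (6). ∎

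Let $\mathcal U$ be a compact subset of a Euclidean space, with interior point $u_0$. Call a family $(B_u)_{u\in\mathcal U}$ of $n\times n$ matrices *regular* if the following hold in operator norm, uniformly in $n$:

- it is bounded and uniformly continuous on $\mathcal U$;
- it is $C^3$, with bounded derivatives, on a fixed ball around $u_0$.

Products, transposes and diagonal parts of regular families are regular. So is $B_u^{-1}$ when it is bounded, because $B_u^{-1}-B_{u'}^{-1}=B_u^{-1}(B_{u'}-B_u)B_{u'}^{-1}$ and $\partial_iB_u^{-1}=-B_u^{-1}(\partial_iB_u)B_u^{-1}$.

**Lemma 3.** *Under Conditions 4 and 5, the family $R_\theta$ is regular and its eigenvalues lie in $[C_{\inf},C_{\sup}]$.*

*Proof.* By (2), $R_\theta$ and its derivatives are bounded. If $\theta'\to\theta$, then $\hat k_{\theta'}\to\hat k_\theta$ pointwise and $\int\hat k_{\theta'}=k_{\theta'}(0)\to\int\hat k_\theta$. By Scheffé's lemma the convergence holds in $L^1$. Thus $\theta\mapsto k_\theta$ is continuous for the supremum norm, and uniformly so on the compact set $\Theta$. Regularity follows, since (1) gives, for every $r$,
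$$
\|R_\theta-R_{\theta'}\|\le C_{\sup}(1+r)^d\sup_s|k_\theta(s)-k_{\theta'}(s)|+C_{\sup}(1+r)^{-\tau}.
$$

For the lower bound we recall the argument of [1, 5]. Take a smooth, even, compactly supported probability density $\chi$. Its characteristic function $g$ decays faster than any power. Fix $b$ so large that the matrix $G=(g(b(s_i-s_j)))_{i,j}$ satisfies $\|G-I\|\le1/2$ for all $n$, which is possible by Condition 1 and (2). By compactness, $\hat k_\theta(\omega)\ge C_{\inf}b^{-d}\chi(\omega/b)$. Hence, for $a\in\mathbb R^n$,
$$
a^\top R_\theta a=\int\hat k_\theta(\omega)\Big|\sum_ja_je^{\mathrm i\omega^\top s_j}\Big|^2d\omega\ge C_{\inf}\,a^\top Ga\ge\tfrac12C_{\inf}\|a\|^2.\tag{8}
$$
∎

**Lemma 4.** *Let $B_u$ and $G_u$ be regular. Let $b_u$ be a deterministic real function which is $C^3$ on a fixed ball around $u_0$, with derivatives bounded uniformly in $n$. Let $\hat u$ minimize $H_u=b_u+y^\top B_uy/n$ over $\mathcal U$. Assume that $h_u=\mathbb EH_u$ satisfies*
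$$
h_u-h_{u_0}\ge C_{\inf}|G_u-G_{u_0}|_n^2,\qquad u\in\mathcal U.\tag{9}
$$
*If $G_u$ is globally identifiable, then $\hat u\to u_0$ in probability. If it is also locally identifiable, then $\nabla H_{u_0}$ is centered, $J=\nabla^2h_{u_0}$ has a bounded inverse for large $n$, and*
$$
\sqrt n(\hat u-u_0)=-J^{-1}\sqrt n\,\nabla H_{u_0}+o_p(1).\tag{10}
$$

*Proof.* Let $X_u=H_u-h_u$ and $\rho=1+\|y\|^2/n$, so that $\rho=O_p(1)$. By (4), $X_u=O_p(n^{-1/2})$ for each $u$, and the same holds for $\nabla X_{u_0}$ and $\nabla^2X_{u_0}$. Moreover, $|X_u-X_{u'}|\le C_{\sup}\rho\|B_u-B_{u'}\|$. Covering $\mathcal U$ by finitely many small balls thus gives $\sup_u|X_u|=o_p(1)$. Consistency follows from
$$
C_{\inf}|G_{\hat u}-G_{u_0}|_n^2\le h_{\hat u}-h_{u_0}\le2\sup_u|X_u| .
$$

By (9), $u_0$ minimizes $h$. So $\nabla h_{u_0}=0$, and $\nabla H_{u_0}=\nabla X_{u_0}$ is centered. Taking $u=u_0+t\alpha$ in (9) and letting $t\to0$ at fixed $n$ gives $\alpha^\top J\alpha\ge C_{\inf}|\partial_\alpha G_{u_0}|_n^2$. Every limit point of the bounded sequence $J$ is therefore positive definite, which bounds $J^{-1}$ for large $n$.

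With probability tending to one, $\hat u$ is interior to the ball on which $H$ is $C^3$. Then
$$
0=\nabla H_{\hat u}=\nabla H_{u_0}+\bar J(\hat u-u_0),
$$
where $\bar J$ is the average of $\nabla^2H$ over the segment $[u_0,\hat u]$. Since $\|\bar J-J\|\le\|\nabla^2X_{u_0}\|+C_{\sup}\rho\|\hat u-u_0\|=o_p(1)$, we obtain (10). ∎

### A.2. Proofs of the main results

**Proof of Lemma 1.** The centered variable $X=a^\top F(z)$ has squared gradient norm $\gamma=\sum_ia_i^2F'(z_i)^2$. By the triangle inequality, $\|\gamma\|_2\le\|a\|^2[F]^2$. Following a standard device, we apply (5) to both $X^2$ and $X$:
$$
\mathbb EX^4=\operatorname{Var}(X^2)+\mathbb E[X^2]\operatorname{Var}(X)\le4\,\mathbb E[X^2\gamma]+\mathbb E[X^2]\,\mathbb E\gamma\le5\|X\|_4^2\|\gamma\|_2 .
$$
This gives (3). Next, the $i$-th partial derivative of $F_1(z)^\top AF_2(z)$ is
$$
F_1'(z_i)\,(AF_2(z))_i+F_2'(z_i)\,(AF_1(z))_i .
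$$
Each row of $A$ has norm at most $\|A\|$. By Cauchy–Schwarz and (3), this derivative has $L^2$ norm at most $2\sqrt5\,\|A\|[F_1][F_2]$. Now (5) gives (4). ∎

**Proof of Theorem 1.** We may assume that $A$ is symmetric. The variance of $W_n$ is bounded by (4). Fix $t$, and for a centered variable $W$ put $\delta(W)=\mathbb Ee^{\mathrm itW}-e^{-t^2\|W\|_2^2/2}$.

*Smooth transformations.* Suppose that $T'$ is smooth with compact support. Let $f(x)=n^{-1/2}T(x)^\top AT(x)$ and $w=Ay$. Then
$$
\partial_if(z)=\frac2{\sqrt n}T'(z_i)w_i,\qquad\partial_i\partial_jf(z)=\frac2{\sqrt n}\Big(T'(z_i)A_{ij}T'(z_j)+1_{i=j}\,T''(z_i)w_i\Big).
$$
As $T'$, $T''$ and $\|A\|$ are bounded, we get
$$
\|\nabla f(z)\|^4\le\frac{C_{\sup}}n\sum_iw_i^4,\qquad\|\nabla^2f(z)\|^4\le\frac{C_{\sup}}{n^2}\Big(1+\sum_iw_i^4\Big).
$$
By (3), $\mathbb Ew_i^4\le C_{\sup}$. Hence (6) gives $|\delta(W_n)|\le C_{\sup}t^2n^{-1/4}$.

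*General transformations.* Let $0<\varepsilon<1$. Smooth compactly supported functions are dense in $L^4$ of the law of $Z(0)$. Approximating $T'$ and taking the centered primitive, we find an admissible $S$ as in the previous step with $[T-S]\le\varepsilon$. Define $\widetilde W_n$ as $W_n$, with $S$ in place of $T$. Since
$$
T(z)^\top AT(z)-S(z)^\top AS(z)=(T-S)(z)^\top A\,(T+S)(z),
$$
inequality (4) gives $\|W_n-\widetilde W_n\|_2\le C_{\sup}\varepsilon$, with a constant independent of $\varepsilon$. The functions $e^{\mathrm ix}$ and $e^{-x^2/2}$ are $1$-Lipschitz, so
$$
|\delta(W_n)|\le|\delta(\widetilde W_n)|+2|t|\,C_{\sup}\varepsilon .
$$
Let $n\to\infty$, and then $\varepsilon\to0$. ∎

**Proof of Theorems 3, 4 and 5.** We check (9) for each criterion and then apply Theorem 1.

*Maximum likelihood.* Take $G_\theta=R_\theta$, $B_\theta=R_\theta^{-1}$ and $b_\theta=\frac1n\log\det R_\theta$. The required regularity follows from Lemma 3 and from $\partial_ib_\theta=\frac1n\operatorname{tr}(R_\theta^{-1}\partial_iR_\theta)$. The eigenvalues $\mu_i$ of $R_\theta^{-1/2}R_{\theta_0}R_\theta^{-1/2}$ stay in a compact subset of $(0,\infty)$, on which $\mu-1-\log\mu\ge C_{\inf}(\mu-1)^2$. Thus
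$$
h_\theta-h_{\theta_0}=\frac1n\sum_i(\mu_i-1-\log\mu_i)\ge C_{\inf}\big|R_\theta^{-1/2}(R_{\theta_0}-R_\theta)R_\theta^{-1/2}\big|_n^2\ge C_{\inf}|R_\theta-R_{\theta_0}|_n^2 .
$$
This is (9). Differentiating $\partial_ih_\theta=\frac1n\operatorname{tr}\big(R_\theta^{-1}(\partial_iR_\theta)R_\theta^{-1}(R_\theta-R_{\theta_0})\big)$ at $\theta_0$ gives $J=M_{\theta_0}$.

*Cross validation.* Take $G_\psi=C_\psi$, $B_\psi=P_\psi^\top P_\psi$ and $b_\psi=0$. The diagonal entries of $\Lambda_\psi=\operatorname{diag}(C_\psi^{-1})$ lie between the extreme eigenvalues of $C_\psi^{-1}$. By Lemma 3, the families $C_\psi$, $\Lambda_\psi^{\pm1}$, $P_\psi$ and $Q_\psi=P_\psi^{-1}=C_\psi\Lambda_\psi$ are therefore regular.

The matrix $\Delta=P_\psi-P_{\psi_0}$ has zero diagonal, while $P_{\psi_0}C_{\psi_0}$ is diagonal. The cross terms thus vanish when we expand $h_\psi=\frac{\sigma_0^2}n\operatorname{tr}(P_\psi C_{\psi_0}P_\psi^\top)$, and
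$$
h_\psi-h_{\psi_0}=\frac{\sigma_0^2}n\operatorname{tr}(\Delta C_{\psi_0}\Delta^\top)\ge C_{\inf}|\Delta|_n^2 .
$$
The equality shows that $J=N_{\psi_0}$. Since $C_\psi$ has unit diagonal, $\operatorname{diag}(Q_\psi)=\Lambda_\psi$. Consequently,
$$
(C_\psi-C_{\psi_0})\Lambda_\psi=(Q_\psi-Q_{\psi_0})-C_{\psi_0}\operatorname{diag}(Q_\psi-Q_{\psi_0}).
$$
As $Q_\psi-Q_{\psi_0}=-Q_\psi\Delta Q_{\psi_0}$, we get $|C_\psi-C_{\psi_0}|_n\le C_{\sup}|\Delta|_n$. This proves (9).

*Identifiability in Theorem 5.* The diagonal entries give $|\sigma^2-\sigma_0^2|\le|R_\theta-R_{\theta_0}|_n$. Also, $\sigma_0^2(C_\psi-C_{\psi_0})=R_\theta-R_{\theta_0}-(\sigma^2-\sigma_0^2)C_\psi$. Hence
$$
|\sigma^2-\sigma_0^2|+|C_\psi-C_{\psi_0}|_n\le C_{\sup}|R_\theta-R_{\theta_0}|_n .
$$
So global identifiability passes from $C_\psi$ to $R_\theta$. Taking $\theta=\theta_0+t\alpha$, dividing by $t$ and letting $t\downarrow0$ shows the same for local identifiability.

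*End of the proof.* Lemma 4 gives the consistency statements, and the expansion (10) for each estimator. In each of the three theorems, the normalized error is therefore $\xi_n+o_p(1)$, where $\xi_n$ is centered and has the stated covariance matrix.

For fixed $\lambda$, the variable $\lambda^\top\xi_n$ has the form $n^{-1/2}(y^\top Ay-\mathbb E[y^\top Ay])$. Here $A$ is a linear combination, with bounded deterministic coefficients, of the matrices $\partial_iB_{u_0}$ of one or both criteria. Thus $\|A\|$ is bounded. By Theorem 1, $\operatorname{Cov}(\xi_n)$ is bounded and
$$
\mathbb Ee^{\mathrm i\lambda^\top\xi_n}-e^{-\lambda^\top\operatorname{Cov}(\xi_n)\lambda/2}\to0 .
$$
Adding an $o_p(1)$ term to $\xi_n$ does not affect this limit. ∎

### A.3. Complements

Nothing in this subsection is needed above.

**Proof of Theorem 2.** By (7), $|R_{ab}|\le\mathbb E[T'(Z(0))^2]\,|K_{ab}|$, so the entries of $R$ decay exponentially. Let $m=\mathbb ET'(Z(0))>0$. Integration by parts gives $\mathbb E[zy^\top]=mK$. Hence $R-m^2K=\operatorname{Cov}(y-mz)$ is positive semi-definite, and $\|R^{-1}\|\le C_{\sup}$.

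Fix $j$, and let $E$ be diagonal with $E_{aa}=e^{\varepsilon|s_a-s_j|}$. For small $\varepsilon>0$,
$$
|(ERE^{-1}-R)_{ab}|\le|R_{ab}|\big(e^{\varepsilon|s_a-s_b|}-1\big)\le C_{\sup}\,\varepsilon\,(1+|s_a-s_b|)^{-d-\tau}.
$$
By (2), we can fix $\varepsilon$, independently of $n$ and $j$, so that $\|ERE^{-1}-R\|\le1/(2\|R^{-1}\|)$. Then $\|ER^{-1}E^{-1}\|\le2\|R^{-1}\|$. The $(i,j)$ entry of $ER^{-1}E^{-1}$ is $e^{\varepsilon|s_i-s_j|}(R^{-1})_{ij}$, which gives the result. ∎

**Remark 2.** The inversion formula in Condition 5 is used only in Lemma 3. It is unnecessary when $\Theta$ is convex, so that nugget effects are then allowed. Indeed, continuity in the supremum norm follows from the mean value theorem. Moreover, $q(s)=\sum_{i,j}a_ia_jk_\theta(s+s_i-s_j)$ is a covariance function. For $\xi\sim\mathcal N[0,I_d]$, we thus have
$$
a^\top R_\theta a=q(0)\ge\mathbb E\,q(\varepsilon\xi)=\int\hat q(\omega)e^{-\varepsilon^2\|\omega\|^2/2}d\omega .
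$$
Letting $\varepsilon\to0$ gives (8), with its equality replaced by $\ge$.

If both inversion and convexity are dropped, consistency can fail. Let $d=1$ and $k(s)=(1-|s|)_+^2$, and let $Y=Z$ have covariance $2k$. Take $s_{2i-1}=10i$ and $s_{2i}=10i+r_i$, with $r_i\in(1,2)$ linearly independent over $\mathbb Q$. Let $\Theta$ be the union of $[3/2,3]$, on which $k_\theta=\theta k$, and the ternary Cantor set, on which
$$
k_\theta(s)=(1+\varepsilon)k(s)+(1-|s|/4)_+\,1_{\mathcal G_\theta}(s).
$$
Here $\mathcal G_\theta$ is the group generated by those $r_i$ for which the $i$-th digit of $\theta$ is $2$.

For each $s$, $k_\theta(s)$ is locally constant on the Cantor set, and $\hat k_\theta=(1+\varepsilon)\hat k>0$ there. Identifiability follows from the diagonal entries, so all the other hypotheses hold. Each digit switches the correlation on or off in one $2\times2$ block of $R_\theta$. Choosing the digits from the data lowers the expected contribution of each block to $nL_\theta$ by a positive constant, uniformly in $\varepsilon\le1$, whereas the wrong variance costs $O(\varepsilon^2)$. For small $\varepsilon$, the law of large numbers puts $\hat\theta_{\rm ML}$ in the Cantor set with probability tending to one.
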